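\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{pb}{Problem}
\newtheorem{examp}{Example}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\ee}{\mathbb{E}}
\DeclareMathOperator{\VVEC}{vec}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{{\LARGE A Short Proof of the Asghari--Nayyar Theorem on\\
Dynamic Teams with Substitutable Actions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits two results of Asghari and Nayyar, one on dynamic teams
and one on decentralized control. The first states that an LQG team with
substitutable actions has a linear optimal strategy whenever its partially
nested expansion has one, and that the two optimal costs then agree. The
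original proof modifies the strategy iteratively and justifies each
modification by an induction over the members. We prove the theorem, under the
same assumptions, by regrouping one sum and noting that a triangular system has
only one solution. The same reasoning shortens the proof of the second result,
on decentralized LQG control with substitutable controllers. We also show that,
among strategies with integrable actions, the hypothesis on the expansion holds
automatically, and a substitutable LQG team has the same optimal cost as the
static team in which actions do not affect observations.
\end{abstract}

\section{Introduction}

Linear strategies can fail to be optimal in a linear quadratic Gaussian (LQG)
team, as Witsenhausen's example shows \cite{witsenhausen}. Positive results
therefore need additional structure. For strictly convex costs, Radner
\cite{radner} proved linear optimality in static teams, and Ho and Chu
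\cite{hochu} extended it to partially nested teams. Quadratic invariance
\cite{rotkowitz} and internal quadratic invariance \cite{lessard} make the
search for the best linear controller convex.

Asghari and Nayyar \cite{AN} introduced a condition of another kind, called
substitutability. It allows a member to lack an observation that partial
nestedness would require, provided that someone who has the observation can
imitate that member's actions. Their main theorem \cite[Theorem 1]{AN} says
that if such a team has a linear optimal strategy once the missing observations
are supplied, then a linear strategy attains the same cost without them. Their
proof, the only one we know of, removes the uses of missing observations one at
a time. An appendix then compares the observations before and after each
removal, by an induction with several cases.

In this paper, we prove the theorem without intermediate strategies. We fix the
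random vectors generated by the optimal strategy of the expanded problem and
check that they solve the equations of a strategy of the original problem. The
substitution itself is the one used in \cite{AN}; our contribution is the
verification. The proof, in Section~\ref{sec:proof}, invokes no earlier result.
We then treat the control theorem \cite[Theorem 2]{AN} in the same way. A
supplementary proposition, on which neither proof depends, removes the
hypothesis on the expanded problem when actions are required to be integrable.

\subsection{Notation}
We keep the symbols of \cite{AN} where possible. The column obtained by
stacking $X^1,\ldots,X^n$ is $\VVEC(X^1,\ldots,X^n)$, and $|\cdot|$ is the
Euclidean norm. A matrix $A$ has transpose $A^\tp$, pseudo-inverse $A^\dagger$
and column space $\col A$. We write $\diag(A^1,\ldots,A^n)$ for a block
diagonal matrix, whose blocks need not be square. All strategies are
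measurable.

\section{Dynamic Team with Substitutable Actions}

\subsection{Team Model and Information Structure}
Members $1,\ldots,n$ act in this order, and $\Xi\sim\mathcal N(0,\Sigma)$ is
the exogenous random vector. Member $i$ observes the vector
\begin{equation}\label{eq:obs}
Z^i=H^i\Xi+\sum_{j<i}D^{ij}U^j
\end{equation}
and selects a vector $U^i$. Put $D^{ij}=0$ for $j\ge i$,
$Z=\VVEC(Z^1,\ldots,Z^n)$ and $U=\VVEC(U^1,\ldots,U^n)$. Then \eqref{eq:obs}
reads
\begin{equation}\label{eq:stack}
Z=H\Xi+DU,
\end{equation}
with $D$ strictly block lower triangular. The cost is
\begin{equation}\label{eq:cost}
\mathcal J=\ee|M\Xi+NU|^2,\qquad
N=\begin{bmatrix}N^1&\cdots&N^n\end{bmatrix}.
\end{equation}

We write $Z^s\subset_v Z^k$ if $Z^s$ is a sub-vector of $Z^k$. In that case
$Z^s=FZ^k$ for a fixed selection matrix $F$, whatever the values of $\Xi$
and~$U$.

\begin{defn}
Draw an arc from $j$ to $i$ whenever $D^{ij}\neq0$. Member $s$ is a precedent
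of member $t$ if a path of one or more arcs leads from $s$ to $t$. If in
addition $Z^s\not\subset_v Z^t$, the pair $(s,t)$ is critical.
\end{defn}

Let $\mathcal P^t$ be the set of precedents of $t$, and let $\mathcal C^t$ be
the set of $s$ such that $(s,t)$ is critical. Thus
$\mathcal C^t\subseteq\mathcal P^t\subseteq\{1,\ldots,t-1\}$. Partial
nestedness means that there are no critical pairs.

\begin{pb}\label{pb:1}
Minimize \eqref{eq:cost} over strategies $U^i=g^i(Z^i)$, $i=1,\ldots,n$.
\end{pb}

\subsection{Substitutability Assumption}
The actions enter \eqref{eq:stack} and \eqref{eq:cost} only through $GU$, where
\[
G=\begin{bmatrix}N\\ D\end{bmatrix}
 =\begin{bmatrix}G^1&\cdots&G^n\end{bmatrix}
\]
and the block column $G^i$ stacks $N^i,D^{1i},\ldots,D^{ni}$. In this notation,
\cite[Assumption 1]{AN} is the following.

\begin{assum}\label{as:1}
Each critical pair $(s,t)$ has a substituting member, that is, a member $k$
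with $Z^s\subset_v Z^k$ and $\col G^t\subseteq\col G^k$.
\end{assum}

For each critical pair we may therefore fix a member $k$ and matrices $F$ and
$\Lambda$, all depending on the pair, such that
\begin{equation}\label{eq:sub}
Z^s=FZ^k,\qquad G^t=G^k\Lambda .
\end{equation}

\subsection{Partially Nested Expansion}
The expansion gives every member the observations of all its precedents.

\begin{pb}\label{pb:2}
Minimize \eqref{eq:cost} over strategies $U^t=\gamma^t(\tilde Z^t)$,
$t=1,\ldots,n$, where $\tilde Z^t$ stacks $Z^t$ and the vectors $Z^s$,
$s\in\mathcal C^t$.
\end{pb}

\subsection{Main Results}
The second hypothesis of the theorem is \cite[Assumption 2]{AN}.

\begin{assum}\label{as:2}
Problem~\ref{pb:2} has an optimal strategy of the form
\begin{equation}\label{eq:K}
U^t=K^{tt}Z^t+\sum_{s\in\mathcal C^t}K^{ts}Z^s,\qquad t=1,\ldots,n.
\end{equation}
\end{assum}

\begin{theo}[Asghari and Nayyar]\label{th:1}
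Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Then some linear strategy
$U^i=\Gamma^iZ^i$, $i=1,\ldots,n$, attains the optimal cost of
Problem~\ref{pb:2} and is optimal for Problem~\ref{pb:1}.
\end{theo}

The next statement is a supplement and plays no part in the proof of
Theorem~\ref{th:1}. It is proved in the Appendix.

\begin{prop}\label{pr:1}
Let Assumption~\ref{as:1} hold, and admit in Problems~\ref{pb:1}
and~\ref{pb:2} only strategies with $\ee|U|<\infty$. Then both problems have
linear optimal strategies, and both have the optimal cost
\begin{equation}\label{eq:static}
\mathcal J_0=\min_{\Pi^1,\ldots,\Pi^n}
\ee\Big|M\Xi+\sum_{i=1}^nN^i\Pi^iH^i\Xi\Big|^2,
\end{equation}
where the minimum is over matrices of compatible sizes.
\end{prop}

\subsection{Proof of Theorem~\ref{th:1}}\label{sec:proof}
Let $Z$ and $U$ be the random vectors generated by the optimal strategy
\eqref{eq:K}. They stay fixed throughout. The vector $GU=\sum_tG^tU^t$ is the
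sum of the terms $G^tK^{tt}Z^t$ and, for each critical pair $(s,t)$, of the
term
\begin{equation}\label{eq:move}
G^tK^{ts}Z^s=G^k(\Lambda K^{ts}F)Z^k,
\end{equation}
where we used \eqref{eq:sub}. Every term thus has the form $G^iQZ^i$ for some
member $i$ and constant matrix $Q$. Collecting the terms with the same $i$
gives a matrix $\Gamma=\diag(\Gamma^1,\ldots,\Gamma^n)$ with $GU=G\Gamma Z$.
By the definition of $G$ and by \eqref{eq:stack},
\begin{equation}\label{eq:key}
NU=N\Gamma Z,\qquad Z=H\Xi+D\Gamma Z .
\end{equation}

The second equation is the one satisfied by the observations under the strategy
$g^i(z)=\Gamma^iz$. It has only one solution, because $D\Gamma$ is strictly
block lower triangular. Hence this strategy generates the observations $Z$ and
the actions $\Gamma Z$. By the first equation its cost is $\ee|M\Xi+NU|^2$, the
optimal cost of Problem~\ref{pb:2}. Every strategy of Problem~\ref{pb:1} is
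also available in Problem~\ref{pb:2}, so none costs less. \hfill$\square$

\subsection{Discussion}
We compare the argument with earlier work.

\begin{enumerate}
\item Identity \eqref{eq:move} is the substitution made in Procedure~1 of
\cite{AN}. There it is a change of strategy, so the observations might change
with it. Claim~1 of \cite{AN} rules this out by induction, with cases according
to the position of the observer relative to $t$ and $k$, and Algorithm~1
repeats the procedure until no violation of the information structure is left.
Here \eqref{eq:move} is an equality between fixed random vectors, so all its
instances can be added at once. The order of $t$ and $k$ is immaterial. The
only fact needed about the dynamics is that a strategy determines its
observations.

\item Chu \cite{chu} already transferred optimal strategies from a partially
nested expansion to the original team, by reproducing each action from the
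original observations (see also \cite[Section II-F]{AN}). Our verification
along a fixed trajectory is in that spirit, but it reproduces only $GU$. The
related idea of exploiting redundancy in the inputs and outputs of a plant
appears in internal quadratic invariance \cite{lessard}.

\item The derivation of \eqref{eq:key} uses neither the law of $\Xi$ nor the
optimality of \eqref{eq:K}. Under Assumption~\ref{as:1}, every linear strategy
of Problem~\ref{pb:2} is thus matched by a linear strategy of
Problem~\ref{pb:1} that yields the same $Z$ and $NU$ for every value of $\Xi$.
Writing $k(s,t)$, $F^{st}$ and $\Lambda^{st}$ for the choices in
\eqref{eq:sub}, its gains are
\begin{equation}\label{eq:gain}
\Gamma^i=K^{ii}+\sum_{\substack{(s,t)\text{ critical}\\ k(s,t)=i}}
\Lambda^{st}K^{ts}F^{st}.
\end{equation}

\item The value \eqref{eq:static} does not involve $D$. Applying
Proposition~\ref{pr:1} also with $D=0$ shows that, for integrable actions, a
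substitutable team has the same optimal cost as the static team with
observations $H^i\Xi$. The proof adapts Radner's orthogonality argument
\cite{radner} (see \cite{gattami} for a projection form) and the static
reduction of \cite{hochu}. We do not claim as new that partially nested teams
with semidefinite costs have linear optima. A sufficient condition is given in
\cite[Remark 4]{AN}, and You and Zhang \cite[Corollary A.2]{you} extend the
Ho--Chu theorem to semidefinite costs in decentralized LQG control. When
$N^\tp N$ is singular, finite cost does not force $\ee|U|<\infty$. The
integrability condition therefore restricts the strategies compared in
Proposition~\ref{pr:1}. Theorem~\ref{th:1} has no such restriction.
\end{enumerate}

\begin{examp}
In \cite[Example 3]{AN} there are three members with scalar actions, and
$Z^3=Z^1$, $Z^2=U^1$, $G^2=G^3$. The only critical pair is $(1,2)$, for which
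we take $k=3$ and $F=\Lambda=1$. The optimal strategy chosen there for the
expansion has $K^{21}=1$, $K^{33}=-1.5$ and all other gains zero. Formula
\eqref{eq:gain} gives $\Gamma=\diag(0,0,-0.5)$, which agrees with \cite{AN}.
\end{examp}

\section{Decentralized LQG Control with Substitutable Actions}
The control theorem of \cite{AN}, which has an earlier version in \cite{ANcdc},
can also be proved by recognizing one closed-loop system in the equations of
another.

\subsection{System Model and Information Structure}
There are $n$ controllers and a horizon $T$. The state and the observations
satisfy
\begin{equation}\label{eq:plant}
X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=CX_t+V_t,
\end{equation}
where $U_t=\VVEC(U^1_t,\ldots,U^n_t)$ and $Y_t=\VVEC(Y^1_t,\ldots,Y^n_t)$. The
initial state $X_1$ and all the noise vectors are independent, zero-mean and
Gaussian. The cost is
\begin{equation}\label{eq:cost2}
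\ee\sum_{t=1}^T|MX_t+NU_t|^2.
\end{equation}

\begin{pb}\label{pb:3}
Minimize \eqref{eq:cost2} when each $U^i_t$ is a function of
$Y^i_1,\ldots,Y^i_t$ and $U^i_1,\ldots,U^i_{t-1}$.
\end{pb}

\subsection{Substitutability Assumption}
Let $B^i$ and $N^i$ be the block columns of $B$ and $N$ that multiply $U^i_t$.

\begin{assum}\label{as:3}
For each $i$,
$\col\begin{bmatrix}B\\N\end{bmatrix}\subseteq
\col\begin{bmatrix}B^i\\N^i\end{bmatrix}$.
\end{assum}

Since $QQ^\dagger$ is the projection onto $\col Q$ for any matrix $Q$, this
assumption gives
\begin{equation}\label{eq:Lambda}
B^i\Lambda^i=B,\quad N^i\Lambda^i=N,\qquad\text{where }
\Lambda^i=\begin{bmatrix}B^i\\N^i\end{bmatrix}^\dagger
\begin{bmatrix}B\\N\end{bmatrix}.
\end{equation}

\subsection{A Centralized Problem}
\begin{pb}\label{pb:4}
Minimize \eqref{eq:cost2} when $U_t$ is a function of $Y_1,\ldots,Y_t$ and
$U_1,\ldots,U_{t-1}$.
\end{pb}

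As in \cite{AN}, we start from the classical solution of this problem
\cite{kumar}. It consists of matrices $K_t$ and
$L_t=\begin{bmatrix}L^1_t&\cdots&L^n_t\end{bmatrix}$ and the strategy
\begin{equation}\label{eq:central}
\begin{gathered}
U_t=K_tZ_t,\qquad Z_1=L_1Y_1,\\
Z_{t+1}=(I-L_{t+1}C)(AZ_t+BU_t)+L_{t+1}Y_{t+1}.
\end{gathered}
\end{equation}

\subsection{Main Result}
\begin{theo}[Asghari and Nayyar]\label{th:2}
Let Assumption~\ref{as:3} hold, and let \eqref{eq:central} be an optimal
strategy for Problem~\ref{pb:4}. Then the strategy
\begin{equation}\label{eq:local}
\begin{gathered}
U^i_t=\Lambda^iK_tS^i_t,\qquad S^i_1=L^i_1Y^i_1,\\
S^i_{t+1}=(I-L_{t+1}C)(AS^i_t+B^iU^i_t)+L^i_{t+1}Y^i_{t+1}
\end{gathered}
\end{equation}
has the same cost and is optimal for Problem~\ref{pb:3}.
\end{theo}

\subsection{Proof of Theorem~\ref{th:2}}
The strategy \eqref{eq:local} uses only the information allowed in
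Problem~\ref{pb:3}. Run it, and define $Z_t=\sum_iS^i_t$. By
\eqref{eq:Lambda},
\begin{equation}\label{eq:effects}
BU_t=BK_tZ_t,\qquad NU_t=NK_tZ_t.
\end{equation}
Sum the recursions in \eqref{eq:local} over $i$, and use \eqref{eq:effects}
there and in \eqref{eq:plant}. This gives $Z_1=L_1Y_1$ and
\begin{align*}
X_{t+1}&=AX_t+BK_tZ_t+W_t,\\
Z_{t+1}&=(I-L_{t+1}C)(A+BK_t)Z_t+L_{t+1}Y_{t+1},
\end{align*}
with $Y_t=CX_t+V_t$. This is the closed-loop recursion of \eqref{eq:central},
so the two strategies generate the same $(X_t,Z_t)$. By \eqref{eq:effects},
both pay $|MX_t+NK_tZ_t|^2$ at time $t$. Every strategy of Problem~\ref{pb:3}
is available in Problem~\ref{pb:4}, so \eqref{eq:local} is optimal.
\hfill$\square$

\medskip
The decomposition of $Z_t$ and the identities \eqref{eq:effects} are taken from
\cite{AN}. The saving here is that the strategy need not be replaced one time
step after another, as in \cite{AN}, and that no cost-to-go functions are
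needed, as in \cite{ANcdc}.

\section{Concluding Remarks}
Substitutability allows the combined effect $GU$ of a linear strategy of the
expanded team to be written as $G\Gamma Z$ with $\Gamma$ block diagonal. Since
the observations and the cost depend on the actions only through this effect,
the team theorem of Asghari and Nayyar follows at once, under its original
assumptions. Their control theorem follows in the same way, with $(BU_t,NU_t)$
in the role of $GU$.

\appendix[Proof of Proposition~\ref{pr:1}]
The minimum in \eqref{eq:static} is attained, since it is the squared distance
from a point to a finite-dimensional subspace of $L^2$. Fix minimizers $\Pi^i$,
and put $\bar U^i=\Pi^iH^i\Xi$ and $R=M\Xi+N\bar U$. Then
$\ee|R|^2=\mathcal J_0$, and the normal equations are
\begin{equation}\label{eq:normal}
\ee\big[(N^k)^\tp R\,(H^k\Xi)^\tp\big]=0,\qquad k=1,\ldots,n.
\end{equation}

\emph{Lower bound.} Let $s\in\mathcal P^t\cup\{t\}$. Then \eqref{eq:sub} holds
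for some $k$, $F$ and $\Lambda$: use Assumption~\ref{as:1} if $(s,t)$ is
critical, and take $k=t$, $\Lambda=I$ otherwise. In particular $N^t=N^k\Lambda$
and, setting the actions to zero, $H^s=FH^k$. Multiplying \eqref{eq:normal} by
$\Lambda^\tp$ on the left and $F^\tp$ on the right shows that $(N^t)^\tp R$ is
uncorrelated with $H^s\Xi$. All these vectors are zero-mean and jointly
Gaussian, so $(N^t)^\tp R$ is independent of
\[
\hat Z^t=(H^s\Xi)_{s\in\mathcal P^t\cup\{t\}}.
\]

Consider any strategy of Problem~\ref{pb:2} with $\ee|U|<\infty$. By induction
on $t$, both $Z^t$ and $U^t$ are functions of $\hat Z^t$. Indeed, they are
determined by $H^t\Xi$ and the pairs $(Z^s,U^s)$ with $s\in\mathcal P^t$, and
for such $s$ the vector $\hat Z^s$ is part of $\hat Z^t$ because precedence is
transitive. Hence $U^t-\bar U^t$ is integrable and independent of
$(N^t)^\tp R$, so $R^\tp N^t(U^t-\bar U^t)$ is integrable with mean zero.
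Taking expectations in
\[
|M\Xi+NU|^2=|R+N(U-\bar U)|^2\ge|R|^2+2\sum_{t=1}^nR^\tp N^t(U^t-\bar U^t)
\]
gives $\mathcal J\ge\mathcal J_0$.

\emph{Attainment.} Put $Z=H\Xi+D\bar U$. Then
\[
\bar U^t=\Pi^t\Big(Z^t-\sum_{s\in\mathcal P^t}D^{ts}\bar U^s\Big).
\]
By induction and transitivity, $\bar U^t$ is a linear function of the vectors
$Z^s$, $s\in\mathcal P^t\cup\{t\}$, each of which is a sub-vector of
$\tilde Z^t$. These linear functions define a strategy of the form
\eqref{eq:K}. The pair $(Z,\bar U)$ solves the equations of this strategy, so
the strategy generates $\bar U$ and has cost $\mathcal J_0$. The construction
in Section~\ref{sec:proof} turns it into a linear strategy of
Problem~\ref{pb:1} with the same cost. Both strategies have Gaussian, hence
integrable, actions, and by the lower bound both are optimal. \hfill$\square$

\end{document}
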